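# Series Tests for the Best Almost Sure Convergence Rates of Density Estimates at a Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $f$ on $R^m$, whose partial derivatives of order $k$ are bounded by $\alpha$, is to be estimated at the origin from a growing iid sample. We ask which error bounds some sequence of estimators can meet for all large $n$, almost surely, for each such $f$. Put $r=k/(2k+m)$, and let $\kappa$ be the optimal recovery constant of the class. For $m=1$, $k\ge2$ and nondecreasing $u_n\ge2$, we prove that the bound $\alpha^{1-2r}\{f(0)u_n^2/(\kappa n)\}^r$ can be met if and only if
$$\sum_n \frac{e^{-u_n^2/2}}{n\log u_n}<\infty .$$
This condition is strictly weaker than that of Kolmogorov and Erdős. For the remaining $k$ and $m$, we show that ours is necessary and theirs is sufficient. For arbitrary positive bounds not depending on $f$, we obtain a necessary and sufficient condition for all $k$ and $m$. It implies the theorems of Chen (1984) and answers his two questions in the negative.

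## § 1. Main Results and Their Applications

Observations $X_1,X_2,\dots$ are taken independently from a density $f$ on $R^m$, and $\gamma_n=\gamma_n(X_1,\dots,X_n)$ denotes an estimator of $f(0)$. Fix an integer $k\ge1$ and write
$$p=2k+m,\qquad r=k/p .$$
Let $\mathscr H$ consist of the functions $g\in C^{k-1}(R^m)$ whose derivatives of order $k-1$ are Lipschitz and which satisfy $|\partial^\nu g|\le1$ a.e. for $|\nu|=k$. The family $C_{k\alpha}$ is the set of densities in $\alpha\mathscr H$.

Farrell [1] showed that the rate $n^{-r}$ cannot be improved uniformly over $C_{k\alpha}$. Our starting point is the following result of Chen [2], which removes the uniformity.

**Theorem.** (Chen) *If*
$$P_f(|\gamma_n-f(0)|\le a_n)\to1\quad\text{for each } f\in C_{k\alpha},\tag{1}$$
*then $\liminf a_nn^r>0$. Moreover, $n^r(\gamma_n-f(0))$ cannot tend to zero in probability for each $f\in C_{k\alpha}$.*

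Chen asked whether the error can be $O(n^{-r})$ almost surely for each $f$, either in the supremum norm or at the origin alone.

Several other lines of work bear on this question. Brown, Low and Zhao [3] studied risks at a fixed $f$. Hall [4] obtained laws of the iterated logarithm for particular density estimators. For arbitrary procedures in parametric and other regular problems, an iterated logarithm is known to be the price of validity at all sample sizes. This goes back to Farrell [5], and Kirichenko and Grünwald [6] and Duchi and Haque [7] give lower bounds that are sharp up to constant factors. These results do not determine which error bounds are possible on $C_{k\alpha}$.

Call a sequence of bounds $\Delta_n(f)$ *attainable* if there is a sequence $\{\gamma_n\}$ with
$$P_f\big(|\gamma_n-f(0)|\le\Delta_n(f)\text{ for all large }n\big)=1\quad\text{for each } f\in C_{k\alpha}.$$
Call it *strongly unattainable* if, for every $\{\gamma_n\}$, this probability is zero at some $f\in C_{k\alpha}$ with $f(0)>0$. Define
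$$\kappa=\inf\Big\{\int g^2:\ g\in\mathscr H,\ g(0)=1\Big\},\qquad M=\sup_{f\in C_{k\alpha}}f(0).\tag{2}$$
Both numbers are positive and finite.

**Theorem 1.** *Let $2\le u_1\le u_2\le\cdots$, and put*
$$\Delta_n(f)=\alpha^{1-2r}\Big(\frac{f(0)u_n^2}{\kappa n}\Big)^r,\qquad I=\sum_n\frac{e^{-u_n^2/2}}{n\log u_n},\qquad I'=\sum_n\frac{u_ne^{-u_n^2/2}}{n}.$$

(i) *For all $k$ and $m$, if $I=\infty$, then $\{\Delta_n(f)\}$ is strongly unattainable.*

(ii) *For $m=1$ and $k\ge2$, if $I<\infty$, then it is attainable.*

(iii) *For all $k$ and $m$, if $I'<\infty$, then it is attainable.*

When the bounds do not depend on $f$, as in [1] and [2], the answer is complete in every dimension.

**Theorem 2.** *Let $k$ and $m$ be arbitrary, let $\{a_n\}$ be any positive sequence, and put $a_n^*=\min_{i\le n}a_i$ and $\beta_0=\kappa\alpha^{-m/k}/(2M)$. If*
$$\sum_n n^{-1}\exp\{-\beta n(a_n^*)^{1/r}\}<\infty\quad\text{for every }\beta>\beta_0,\tag{3}$$
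*then $\{a_n\}$ is attainable. Otherwise it is strongly unattainable.*

By scaling, $\beta_0$ is continuous in $\alpha$. Hence Theorem 2 is unchanged if the derivative bound in the definition of $C_{k\alpha}$ is made strict.

We note three consequences, writing $\log_j$ for the $j$-fold iterated logarithm.

1. For $m=1$ and $k\ge2$, the bounds of Theorem 1 with
$$u_n^2=2\log_2n+2\log_3n+c\log_4n\qquad(n\text{ large})$$
are attainable exactly when $c>0$. The Kolmogorov–Erdős test for random walks [8] is $I'<\infty$, and its critical coefficient of $\log_3n$ is 3. Thus the classical test does not govern this problem.

2. For all $k$ and $m$, the sequence $c(\log_2n/n)^r$ is attainable exactly when $c\ge\alpha^{1-2r}(2M/\kappa)^r$. In particular, every sequence of estimators has $\limsup n^r|\gamma_n-f(0)|=\infty$ a.s. for some $f\in C_{k\alpha}$. Both of Chen's questions therefore have a negative answer.

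3. Theorem 2 contains Chen's theorem, since it shows that (1) forces $a_nn^r\to\infty$. Suppose instead that $a_{n_j}\le Cn_j^{-r}$, where $n_{j+1}\ge2n_j$. Let $d_j$ be the least positive odd integer not below $\varepsilon\log j$. Take the median of $d_j$ copies of $\gamma_{n_j}$ computed on disjoint samples. By (1), its error exceeds $Cn_j^{-r}$ with probability at most $(o(1))^{d_j/2}$, which is summable. So the sequence equal to $Cn_j^{-r}$ on $[d_jn_j,d_{j+1}n_{j+1})$ is attainable. But the terms of (3) with $d_jn_j\le n<2d_jn_j$ add up to at least $\frac12\exp(-2\beta C^{1/r}d_j)$. Hence (3) fails for small $\varepsilon$, a contradiction.

For $k=1$ or $m\ge2$ we have not found the exact test for the bounds of Theorem 1. In those cases $u_n^2=2\log_2n+c\log_3n$ is excluded for $c\le2$ and attainable for $c>3$, and the range between is left open.

The proofs use several known ideas. The extremal problem (2), its kernel, and the inequality (4) below belong to the theory of optimal recovery; see Donoho [9] and Korostelev and Nussbaum [10]. The oscillation of the extremal function is familiar from Fuller [11] and Leonov [12], although we prove what we need. Perturbations on finer and finer scales are superposed in [2], errors are accumulated over successive tests in [7], and estimators are held constant on blocks in [6, 7]. The new steps are Lemmas 3 and 5. For $m=1$ and $k\ge2$, they show that sample sizes between $n$ and $nu_n^c$ contribute a failure probability of exact order $e^{-u_n^2/2}$.

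## § 2. Proof of Theorem 1

Multiplying the observations by $\alpha^{1/(k+m)}$ reduces both theorems to $\alpha=1$, which we assume from now on. The positive constants $c,C$ may change from line to line, and never depend on $u,h,n$ or the running indices. A function is *flat* on a ball if it equals a polynomial of degree less than $k$ there. The first two lemmas are proved in the Appendix.

**Lemma 1.** *The members of $C_{k1}$ are uniformly bounded and uniformly Lipschitz, and $\mathscr H$ is closed under uniform limits. The infimum $\kappa$ is positive and is attained at a unique function $\phi$. This function is even, and $|\partial^\nu\phi(x)|\le Ce^{-c|x|}$ for $|\nu|\le\max(k-1,1)$. The kernel $K=2r\phi/\kappa$ satisfies*
$$g(0)-\int Kg\le1-2r\quad\text{for } g\in\mathscr H\cap L^2,\tag{4}$$
*with equality for $g=\phi$.*

**Lemma 2.** (a) *If $f_0\in C_{k1}$ and $f_0(0)>0$, there are densities $g_0\in C_{k1}$, flat near the origin, with $g_0(0)$ arbitrarily close to $f_0(0)$.*

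(b) *There is a constant $b\ge3$ such that, for each large $u$, some $\psi\in\mathscr H$ is flat on $|x|\le u^{-b}$, vanishes for $|x|\ge u^b$, and satisfies*
$$\int\psi=0,\qquad |\psi(0)-1|+\Big|\int\psi^2-\kappa\Big|\le Cu^{-2},\qquad \|\psi\|_\infty+\|x\cdot\nabla\psi\|_2\le C .$$

With this $\psi$ and $h>0$, put
$$\psi_i(x)=s_i^k\psi(x/s_i),\qquad s_i=he^{-i/(pu^2)},\qquad \Theta(u,h)=\{\pm\psi_i:\ i\in\mathbb Z,\ |i|\le8u\}.$$
Testing $\psi_0$ against $-\psi_0$ at one sample size would give an error probability of order $u^{-1}e^{-u^2/2}$. The next lemma gains a factor $u$ by using about $u$ sample sizes and letting the data choose the pair to be tested.

**Lemma 3.** *Let $v$ lie in a fixed compact subset of $(0,\infty)$, let $u$ be large, and let $h\le e^{-u}$. Let $g$ be a density with $|g(x)-v|\le h^{1/2}$ for $|x|\le2hu^b$. For integers $1\le l\le u$ put*
$$N=\frac{vu^2}{\kappa h^p},\qquad n_l=\lceil Ne^{l/u^2}\rceil,$$
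*and let $T_l$ be any statistic based on $X_1,\dots,X_{n_l}$. Then, with $\Theta=\Theta(u,h)$,*
$$\frac1{|\Theta|}\sum_{\theta\in\Theta}P_{g+\theta}\Big(|T_l-\theta(0)|>(1+u^{-2})h^ke^{-rl/u^2}\text{ for some }l\Big)\ge ce^{-u^2/2}.\tag{5}$$

*Proof.* We work under $P_g$. Let $\Lambda_\theta(l)$ be the likelihood ratio of $g+\theta$ to $g$ for the first $n_l$ observations. The functions $y_i=\psi_i/g$ have mean zero, are bounded by $Ch^k$, and satisfy
$$n_lEy_i^2=u^2e^{(l-i)/u^2}(1+O(u^{-2}))=u^2+l-i+O(1).$$
Put $W_l=\sum_{t\le n_l}y_0(X_t)$ and
$$Z=\max_{\xi=\pm1,\ i,\ l}\Big|\log\Lambda_{\xi\psi_i}(l)-\xi W_l+\tfrac12(u^2+l-i)\Big| .$$

We first show that $EZ\le C$. Expand $\log(1+y)=y-y^2/2+O(|y|^3)$. For fixed $i$, the cubic terms have expected total at most $Ch^ku^2$. By Doob's inequality, the centered sums of squares have expected maximum at most $Ch^ku$. Both contributions are $o(1)$ after summation over $i$. The linear term differs from $\xi W_l$ by at most
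$$\sum_i\max_l\Big|\sum_{t\le n_l}(y_{i+1}-y_i)(X_t)\Big| .$$
Since $s\,\partial_s[s^k\psi(x/s)]=s^k(k\psi-x\cdot\nabla\psi)(x/s)$, we have $\|\psi_{i+1}-\psi_i\|_2\le Cu^{-2}h^{p/2}$. By Doob's inequality, each of the $O(u)$ summands has mean at most $C/u$. This gives $EZ\le C$.

Let $G_l$ be the event that
$$|W_l|\le3u,\qquad Z\le Q,\qquad |W_s-W_l|\le Q+|s-l|/4\ \text{ for all }1\le s\le u .$$
The increments of $W$ are independent and centered, with $\operatorname{Var}W_l\le2u^2$ and $\operatorname{Var}(W_s-W_l)\le2|s-l|$. Apply Kolmogorov's inequality on dyadic ranges of $|s-l|$. The third requirement then fails with probability at most $\sum_{j\ge0}C2^j/(Q+2^j/4)^2\le C/Q$. We can therefore fix $Q$ so that $P_g(G_l)\ge1/2$ for every $l$.

Let $q$ be a large fixed integer. On $G_l$, say that $l$ *selects* the two functions $\xi\psi_{i_\xi}$, $\xi=\pm1$, where
$$i_\xi=l-\xi\lfloor2W_l\rfloor-q .$$
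They belong to $\Theta$. For a suitable $q$, their values at the origin differ by at least
$$2\psi(0)h^ke^{-r(l-q)/u^2}>2(1+u^{-2})h^ke^{-rl/u^2}.$$
Let $\tau_\theta$ be the first index at which the inequality inside (5) holds, with $\tau_\theta=\infty$ if there is none. Then at least one function selected by $l$ has $\tau_\theta\le l$.

If $l$ selects $\theta$, the definition of $G_l$ gives, with $Q_1=2Q+(q+1)/2$,
$$\Big|\log\Lambda_\theta(s)+\frac{u^2}2-\frac{l-s}2\Big|\le Q_1+\frac{|s-l|}4\quad\text{for all }s .$$
Write $\lambda=\exp(-u^2/2-Q_1)$. It follows that $\Lambda_\theta(s)\ge\lambda$ for $s\le l$, and $\Lambda_\theta(s)<\lambda$ for $s>l+8Q_1$. Consequently no $\theta$ is selected by more than $8Q_1+1$ indices, and
$$\sum_\theta\Lambda_\theta(\tau_\theta)1\{\tau_\theta<\infty\}\ge\frac{\lambda}{8Q_1+1}\sum_l1_{G_l}.$$
By Wald's likelihood ratio identity, the left side has mean $\sum_\theta P_{g+\theta}(\tau_\theta<\infty)$. The right side has mean at least $cu\,e^{-u^2/2}$. Since $|\Theta|\le Cu$, (5) follows. ∎

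We now combine infinitely many scales in a single density. Put $B=b+1$.

**Lemma 4.** *Suppose that $U_j\to\infty$ and, for all large $j$,*
$$0<h_j\le e^{-U_j},\qquad h_{j+1}\le h_j(U_jU_{j+1})^{-B}.$$
*Suppose also that $\sum e^{-U_j^2/2}=\infty$. Let $f_0\in C_{k1}$ with $f_0(0)>0$, and let $\{\gamma_n\}$ be arbitrary. Then there is $f\in C_{k1}$, with $f(0)$ as close to $f_0(0)$ as we please, such that $P_f$-a.s., for infinitely many $j$, some $n$ satisfies*
$$\Big|\frac{\kappa nh_j^p}{f(0)U_j^2}-1\Big|\le\frac2{U_j},\qquad |\gamma_n-f(0)|>\Big(\frac{f(0)U_j^2}{\kappa n}\Big)^r.\tag{6}$$

*Proof.* Take $g_0$ from Lemma 2(a), and discard as many initial indices as necessary. Choose $\theta_j$ independently and uniformly from $\Theta(U_j,h_j)$, and put
$$f=g_0+\sum_j\theta_j,\qquad v_j=g_0(0)+\sum_{i<j}\theta_i(0).$$
The function $\theta_j$ is flat on $|x|\le h_jU_j^{-b}/2$ and vanishes for $|x|\ge2h_jU_j^b$. It is therefore supported in a ball on which $g_0$ and all its predecessors are flat. So at almost every point at most one summand has a nonzero derivative of order $k$. Also $\int\theta_j=0$, and $\sum\|\theta_j\|_\infty$ is as small as we please. Hence $f$ and every $f-\theta_j$ lie in $C_{k1}$, and $g_0(0)/2\le v_j\le2g_0(0)$.

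Let $P$ be the joint law of $\{\theta_j\}$ and an infinite sample from $f$. For $1\le l\le U_j$ define
$$N_j=\frac{v_jU_j^2}{\kappa h_j^p},\qquad N_j'=\lfloor N_jU_j^{-5}\rfloor,\qquad n_{jl}=N_j'+\lceil N_je^{l/U_j^2}\rceil .$$
These numbers depend only on the $\theta_i$ with $i<j$, and $n_{jl}\le2N_j\le N'_{j+1}$. Let
$$E_j=\Big\{|\gamma_{n_{jl}}-v_j-\theta_j(0)|>(1+U_j^{-2})h_j^ke^{-rl/U_j^2}\text{ for some }l\Big\}.$$
We have $f(0)/v_j=1+O(h_j^k)$ and $|f(0)-v_j-\theta_j(0)|\le Ch_j^kU_j^{-4}$. Thus, for large $j$, the event $E_j$ implies (6) for some $n=n_{jl}$. By Fubini's theorem, it remains to prove that $P(E_j\text{ i.o.})=1$.

Fix $J$, and let $A_j$ be the event that none of $E_J,\dots,E_{j-1}$ occurs. Condition on all $\theta_i$ with $i\ne j$, and write $P'$ for the conditional law. Now $A_j$ is determined by the first $N_j'$ observations. The density $g=f-\theta_j$ is fixed. Since it is Lipschitz with a uniform constant, it satisfies the hypothesis of Lemma 3 with $v=v_j$, $u=U_j$, $h=h_j$.

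Let $L_\theta$ and $L$ be the joint densities of the first $N_j'$ observations under $g+\theta$ and $g$. By the Cauchy–Schwarz inequality,
$$\|L_\theta-L\|_1^2\le\Big(1+\int\theta^2/g\Big)^{N_j'}-1\le CU_j^{-3},$$
so $\sum_\theta\|L_\theta-L\|_1\le CU_j^{-1/2}$. Hold these observations fixed, and apply Lemma 3 to the subsequent ones with $T_l=\gamma_{n_{jl}}-v_j$. This yields
$$P'(A_j\cap E_j)\ge ce^{-U_j^2/2}\int_{A_j}\min_\theta L_\theta\ge ce^{-U_j^2/2}\big(P'(A_j)-CU_j^{-1/2}\big).$$
After averaging, the outer inequality holds for $P$ as well. The events $A_j\cap E_j$ are disjoint, $P(A_j)$ is nonincreasing, and $\sum e^{-U_j^2/2}=\infty$. Hence $P(A_j)\to0$. Since $J$ was arbitrary, the lemma follows. ∎

**Proof of (i).** Write $w(t)=(\log\log t)^{1/2}$. We may replace $u_n$ by $\max(u_n,w(n))$ for large $n$, because this enlarges the bounds and preserves divergence. Indeed, if $u_n<w(n)$ infinitely often, then at these $n$ the new partial sums are at least $c(\log n)^{1/2}/\log w(n)$.

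Starting from a large $t_1$, put
$$t_{j+1}=t_jw(t_j)^{3Bp},\qquad h_j=t_j^{-1/p},\qquad U_j=u_{\lfloor t_{j+1}\rfloor}.$$
The terms of $I$ with $t_{j+1}<n\le t_{j+2}$ add up to at most $Ce^{-U_j^2/2}$. Hence $\sum e^{-U_j^2/2}=\infty$. Delete the indices with $U_j>2w(t_j)$, which contribute at most $\sum(\log t_j)^{-2}<\infty$. For large remaining indices $j<j'$,
$$h_{j'}/h_j\le w(t_{j'-1})^{-3B}\le(U_jU_{j'})^{-B}.$$
So Lemma 4 applies. The sample sizes in (6) satisfy $n\le CU_j^2t_j\le t_{j+1}$, whence $u_n\le U_j$. This proves (i). ∎

For the upper bounds, define
$$D_g(h)=1-2r-h^{-k}\Big(g(0)-\int K(x)g(hx)\,dx\Big),\qquad g\in\mathscr H\cap L^2 .$$
This measures how far the bias at bandwidth $h$ falls short of its largest possible value. Applying (4) to $\pm h^{-k}g(h\,\cdot)$ gives $0\le D_g(h)\le2(1-2r)$. The next lemma says that one function cannot be least favorable at two bandwidths.

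**Lemma 5.** *Let $m=1$ and $k\ge2$. For all $g\in\mathscr H\cap L^2$, $h>0$ and $\delta>0$,*
$$D_g(h)+D_g(he^\delta)\ge c\min(\delta^2,e^{-k\delta}).$$

*Proof.* We represent the bias by a kernel $\sigma$, show that $\sigma$ has a simple zero, and then compare $\sigma$ with its dilations.

Inequality (4) extends to every $g\in\mathscr H$ for which $g^{(k)}$ has compact support. To see this, multiply $g$ by a smooth cutoff $\chi(x/R)$. Where the cutoff varies, the $k$-th derivative of the product is $O(1/R)$, so (4) applies and we may let $R\to\infty$. Taking arbitrary multiples of a polynomial $P$ of degree less than $k$, we get $\int KP=P(0)$. Taylor's formula now gives, for all $g\in\mathscr H$,
$$g(0)-\int Kg=\int g^{(k)}\sigma,\qquad \sigma(t)=-\int_t^\infty\frac{(x-t)^{k-1}}{(k-1)!}K(x)\,dx\quad(t>0),$$
with $\sigma(-t)=(-1)^k\sigma(t)$. The extended inequality implies $\int|\sigma|\le1-2r=\int\phi^{(k)}\sigma$. Therefore $\int|\sigma|=1-2r$, and $\phi^{(k)}=\operatorname{sgn}\sigma$ a.e. where $\sigma\neq0$. On $(0,\infty)$ we also have
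$$\sigma\in C^{2k-1},\qquad \sigma^{(k)}=(-1)^{k+1}K,\qquad |\sigma^{(k-1)}(0+)|=1/2 .\tag{7}$$
In particular, $|\sigma(t)|\ge ct^{k-1}$ for small $t>0$.

Let $t^*=\sup\{t:\phi(t)\ne0\}\le\infty$. Suppose that zeros of $\sigma$ accumulate at some $t_0\in(0,t^*)$. By Rolle's theorem and (7), $\phi,\dots,\phi^{(k-1)}$ then vanish at $t_0$. So $\phi1_{[-t_0,t_0]}$ belongs to $\mathscr H$ and has smaller norm than $\phi$, which is impossible. Hence the positive zeros of $\sigma$ have no accumulation point in $[0,t^*)$. Both $\sigma$ and $\phi$ vanish beyond $t^*$, so $\phi^{(k)}=\operatorname{sgn}\sigma$ a.e. on $(0,\infty)$.

Let $S(F)$ be the number of sign changes of $F$ on $(0,\infty)$, ignoring null sets. If $F$ is locally absolutely continuous and vanishes at infinity, then $S(F')\ge S(F)$. If in addition $F(0+)=0$ and $F\not\equiv0$, then $S(F')\ge S(F)+1$. Since $k\ge2$ and $\phi$ is even, $\phi'(0)=0$. Therefore
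$$S(\sigma)+1\le S(\phi)+1\le S(\phi')+1\le S(\phi'')\le S(\phi^{(k)})=S(\sigma).$$
Thus $\sigma$ changes sign at infinitely many points $0<z_1<z_2<\cdots$.

One of these zeros is simple. Otherwise, with $d=2k-1$, the function $\sigma'$ has at least $2d-1$ zeros in $[z_1,z_d]$. By Rolle's theorem, $\sigma^{(2k-1)}$ then has at least $d$ zeros there. But $\sigma^{(2k-1)}$ is a nonzero multiple of $\phi^{(k-1)}$, which is strictly monotone on each of the $d-1$ intervals $[z_i,z_{i+1}]$. This is a contradiction.

Put $\sigma_h(t)=h^{-1}\sigma(t/h)$ and $\lambda=e^\delta$. Since $D_g(h)=\int(|\sigma_h|-g^{(k)}\sigma_h)$, a change of scale gives
$$D_g(h)+D_g(\lambda h)\ge G(\lambda):=\int\big(|\sigma|+|\sigma_\lambda|-|\sigma+\sigma_\lambda|\big)=2\int_{\sigma\sigma_\lambda<0}\min(|\sigma|,|\sigma_\lambda|).$$
The function $G$ is continuous. It is positive for every $\lambda>1$, because $\sigma\sigma_\lambda<0$ a.e. just to the right of $z_1$. It remains to consider small and large $\delta$.

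For small $\delta$, let $z$ be a simple zero. On the middle third of $(z,\lambda z)$, the functions $\sigma$ and $\sigma_\lambda$ have opposite signs and absolute values at least $c\delta$. So $G(\lambda)\ge c\delta^2$.

For large $\delta$, use a fixed short compact interval just to the right of $z_1$. There the signs are opposite, $|\sigma|\ge c$ and $|\sigma_\lambda|\ge c\lambda^{-k}$. So $G(\lambda)\ge ce^{-k\delta}$. ∎

**Proof of (ii) and (iii).** Let
$$\hat f(n,h)=\frac1{nh^m}\sum_{t\le n}K(X_t/h),\qquad v=f(0).$$
By Lemma 1 and $\int K^2=4r^2/\kappa$, for $h\le1$,
$$\pm(v-E\hat f)=h^k\big(1-2r-D_{\pm f}(h)\big),\qquad \operatorname{Var}\hat f=\frac{4r^2v/\kappa+O(h)}{nh^m}.\tag{8}$$
Bernstein's inequality gives
$$P_f(|\hat f-E\hat f|>x)\le2\exp\Big\{-\frac{nh^mx^2}{8r^2v/\kappa+C(h+x)}\Big\}.\tag{9}$$

Replacing $u_n$ by $\min(u_n,2w(n))$ for large $n$ decreases the bounds and preserves the convergence of either series. In both cases $I<\infty$, so the estimate of partial sums used in (i) shows that $u_n\ge w(n)$ eventually. We may thus assume $w(n)\le u_n\le2w(n)$.

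Starting from a large integer $t_1$, now put $t_{j+1}=t_j\lfloor w(t_j)\rfloor$ and $U_j=u_{t_j}$. Comparison with the terms $t_{j-1}\le n<t_j$ shows that
$$I<\infty\ \Rightarrow\ \sum_je^{-U_j^2/2}<\infty,\qquad I'<\infty\ \Rightarrow\ \sum_jU_j(\log U_j)e^{-U_j^2/2}<\infty .\tag{10}$$

We define the estimator for $t_j\le n<t_{j+1}$, writing $u=U_j$. Let $Y_j$ be the positive part of $\hat f(t_j,t_j^{-1/p})$, rounded down to a multiple of $u^{-2}$. For $l\ge0$ put
$$n_l=\lceil t_je^{l/u^2}\rceil,\qquad h_l(y)=\Big(\frac{yu^2}{\kappa t_je^{l/u^2}}\Big)^{1/p}.$$
For $n_l\le n<n_{l+1}$, let $\gamma_n=\hat f(n_l,h_l(Y_j))$ if $Y_j>0$, and $\gamma_n=0$ otherwise. Only indices $l\le u^2\log u$ are used.

By (8), (9) and the Borel–Cantelli lemma, a.s. $|\hat f(t_j,t_j^{-1/p})-v|<U_j^{-2}$ for all large $j$. If $v=0$, then $\gamma_n=0$ eventually, as required. Suppose $v>0$. Then $Y_j$ is eventually one of the at most four multiples $y$ of $u^{-2}$ with $|y-v|<2u^{-2}$.

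Fix such a $y$ and write $h_l=h_l(y)$. For $n_l\le n<n_{l+1}$ we have $\Delta_n(f)\ge h_l^k(1-Cu^{-2})$. By (8), the standard deviation of $\hat f(n_l,h_l)$ is $2rh_l^ku^{-1}(1+O(u^{-2}))$. By the Berry–Esseen theorem, its normal approximation has error at most $C(n_lh_l^m)^{-1/2}\le Ct_j^{-r}$. Writing $D=D_{\pm f}(h_l)$, we obtain
$$\begin{aligned}
P_f\big(\pm(v-\hat f(n_l,h_l))>h_l^k(1-Cu^{-2})\big)
&\le1-\Phi\Big(u+\frac{uD}{2r}-\frac Cu\Big)+Ct_j^{-r}\\
&\le Cu^{-1}e^{-u^2/2}e^{-u^2D}+Ct_j^{-r},
\end{aligned}\tag{11}$$
where $\Phi$ is the standard normal distribution function and we used $2r<1$. The terms $Ct_j^{-r}$ are summable over $l$ and $j$.

For (iii), use only $D\ge0$. The first terms in (11) add up over $l$ to at most $Cu(\log u)e^{-u^2/2}$.

For (ii), fix the sign and let $l_0$ minimize $D_{\pm f}(h_l)$ over the indices in use. Here
$$\delta=|\log(h_l/h_{l_0})|=\frac{|l-l_0|}{pu^2}\le\frac{\log u}p ,$$
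so $e^{-k\delta}\ge1/u$. Lemma 5 gives $u^2D_{\pm f}(h_l)\ge c\min\{(l-l_0)^2/u^2,\ u\}$. Hence
$$\sum_le^{-u^2D_{\pm f}(h_l)}\le\sum_{l\in\mathbb Z}e^{-c(l-l_0)^2/u^2}+Cu^2(\log u)e^{-cu}\le Cu .$$
The first terms in (11) now add up to at most $Ce^{-u^2/2}$.

In either case, (10) shows that the probabilities (11) are summable over both signs and all $y$, $l$ and $j$. The Borel–Cantelli lemma completes the proof of Theorem 1. ∎

## § 3. Proof of Theorem 2

If $a_n^*$ does not tend to zero, then (3) holds, and the estimator $\hat f(n,n^{-1/p})$ suffices by (8) and (9). Suppose that $a_n^*\to0$, and choose $i(n)\le n$ with $a_{i(n)}=a_n^*$. Then $i(n)\to\infty$, and $\gamma_{i(n)}$ eventually meets the bounds $a_n^*$ whenever $\gamma_n$ eventually meets the bounds $a_n$. So we may assume that $a_n=a_n^*\downarrow0$. Put $x_n=na_n^{1/r}$, and note that $x_n/n$ is nonincreasing.

**Sufficiency.** Assume (3). The terms with indices in $[n,2n)$ add up to at least $\frac12e^{-2\beta x_n}$, so $x_n\to\infty$. Define $n_1=1$ and $n_{l+1}=\lceil n_l(1+1/x_{n_l})\rceil$. Then $n_{l+1}/n_l\to1$. The terms with indices in $[n_l,n_{l+1})$ add up to at least $e^{-\beta(x_{n_l}+1)}\log(1+1/x_{n_l})$. Since $\beta>\beta_0$ is arbitrary,
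$$\sum_le^{-\beta x_{n_l}}<\infty\quad\text{for every }\beta>\beta_0=\frac\kappa{2M}.\tag{12}$$

Let $T_l=\hat f(n_{l-1},a_{n_l}^{1/k})$. Its bias is at most $(1-2r)a_{n_l}$ in absolute value. By (9), for $s=1,2$,
$$P_f(|T_l-f(0)|>sa_{n_l})\le2\exp\Big\{-\frac{s^2\kappa x_{n_l}}{2f(0)+o(1)}\Big\}.$$
By (12), these probabilities are summable for $s=1$ when $f(0)<M$, and for $s=2$ when $f(0)=M$.

We finish with Hodges' device. For $n_{l-1}\le n<n_l$, put $\gamma_n=M$ if $|T_l-M|\le2a_{n_l}$, and $\gamma_n=T_l$ otherwise. If $f(0)=M$, this estimator is a.s. eventually exact. If $f(0)<M$, it a.s. eventually equals $T_l$ and has error at most $a_{n_l}\le a_n$.

**Necessity.** Suppose that the series diverges for some $\beta>\beta_0$. Choose $\varepsilon>0$ and $\beta_1$ with
$$\beta_0e^{p\varepsilon}<\beta_1<\beta_2:=\beta e^{-p\varepsilon}.$$
Let $N(i)=\min\{n:a_n\le e^{-ki\varepsilon}\}$ and $y_i=N(i)e^{-pi\varepsilon}$. For $N(i)\le n<N(i+1)$ we have $\beta x_n\ge\beta_2y_in/N(i)$. If $y_i\ge1$, the corresponding terms of (3) therefore add up to at most $Ce^{-\beta_2y_i}$. It follows that $\sum e^{-\beta_2y_i}=\infty$; this is also clear if $y_i<1$ infinitely often.

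Divide each term of the last series by one plus its partial sum. By the Abel–Dini theorem, we get numbers $y_i'\ge y_i$ with $y_i'\to\infty$ and $\sum e^{-\beta_2y_i'}=\infty$. Deleting the indices with $y_i'>i$ preserves divergence. Put $U_i^2=2\beta_1y_i'$ and $\lambda=\beta_2/\beta_1>1$, so that $\sum e^{-\lambda U_i^2/2}=\infty$.

Go through the indices in increasing order of $U_i$. Keep $i$ if $\varepsilon|i-i'|\ge B\log(U_iU_{i'})$ for every $i'$ already kept. For each rejected $i$ there is a kept $i'$ with $U_{i'}\le U_i$ and $U_i^2>e^{\varepsilon|i-i'|/B}$. Then
$$e^{-\lambda U_i^2/2}\le e^{-U_{i'}^2/2}\exp\{-\tfrac12(\lambda-1)e^{\varepsilon|i-i'|/B}\}.$$
The last factor is summable over $i$, uniformly in $i'$. Hence $\sum e^{-U_i^2/2}$ diverges over the kept indices.

Apply Lemma 4 to these indices, with $h_i=e^{-(i-1)\varepsilon}$ and $f(0)$ close to $M$. For large $i$, the sample sizes in (6) satisfy
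$$n\ge(1-o(1))\frac{f(0)}M\,\frac{\beta_1e^{-p\varepsilon}}{\beta_0}\,N(i)\ge N(i).$$
At these sample sizes,
$$|\gamma_n-f(0)|>(1-o(1))e^{-k(i-1)\varepsilon}>e^{-ki\varepsilon}\ge a_n .$$
This happens infinitely often with probability one, which proves Theorem 2. ∎

## Appendix

*Proof of Lemma 1.* Taylor's formula and the equivalence of norms on polynomials give, for $g\in\mathscr H$, $|\nu|<k$, $t>0$ and $q=1,2$,
$$|\partial^\nu g(x)|\le Ct^{-|\nu|}\Big\{t^k+t^{-m/q}\Big(\int_{|y-x|\le t}|g(y)|^q\,dy\Big)^{1/q}\Big\}.\tag{13}$$
This proves the assertions about $C_{k1}$ and shows that $\kappa>0$. With the Arzelà–Ascoli theorem and Fatou's lemma, it also gives the closedness of $\mathscr H$ and the existence of $\phi$. Strict convexity makes $\phi$ unique, and hence even.

By scaling, $\int g^2\ge\kappa|g(0)|^{1/r}$ on the convex set $\mathscr H\cap L^2$, with equality at $\phi$. Differentiating along the segment from $\phi$ to $g$, we find $2\int\phi(g-\phi)\ge(\kappa/r)(g(0)-1)$. This is (4).

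It remains to prove the decay. For $k=1$ we have $\phi=(1-\sum|x_i|)_+$. For $k\ge2$, put
$$\omega(x)=\Big[1+\exp\Big\{\eta\big(R-\sqrt{1+|x|^2}\big)\Big\}\Big]^{-1},\qquad 0<\eta\le1.$$
Then $|\partial^\nu\omega|\le C\eta\omega$ for $1\le|\nu|\le k$, uniformly in $R$. The derivatives of $\phi$ of order less than $k$ are bounded, by (13). So the derivatives of $(1-\omega)\phi$ of order $k$ are bounded by $1-\omega+C\eta\omega$, which is at most 1 for a small fixed $\eta$. Applying (4) to this function gives $\int\omega K\phi\le\omega(0)$. Hence $\int_{|x|\ge R}\phi^2\le Ce^{-\eta R}$. Now use (13) with $t=e^{-c|x|}$ and $c$ small. ∎

*Proof of Lemma 2.* We first flatten a function near the origin without leaving $\mathscr H$. Fix a smooth $\Omega:R\to(0,1]$ with $\Omega(t)=1$ for $t\le0$ and $\Omega(t)=e^{-t}$ for $t\ge1$. For $g\in\mathscr H$, with Taylor polynomial $P$ of degree $k-1$ at the origin, put
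$$g^\rho=g-\omega\cdot(g-P),\qquad \omega(x)=\Omega(\eta\log(|x|/\rho)).$$
The map $g\mapsto g^\rho$ is linear, and $g^\rho=P$ on $|x|\le\rho$. For $0<\eta\le1$ we have
$$|\partial^\nu\omega|\le C\eta\omega|x|^{-|\nu|}\quad(1\le|\nu|\le k),\qquad |\partial^\nu(g-P)|\le C|x|^{k-|\nu|}\quad(|\nu|\le k).$$
Thus the derivatives of $g^\rho$ of order $k$ are bounded by $1-\omega+C\eta\omega$. Fixing $\eta$ small, we obtain
$$g^\rho\in\mathscr H,\qquad |\partial^\nu(g^\rho-g)|\le C\rho^\eta|x|^{k-|\nu|-\eta}\quad(|\nu|\le k).\tag{14}$$
Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $|x|\le1$ and $\chi=0$ on $|x|\ge2$.

(a) Put $f_1(x)=\lambda^{-m}f_0(x/\lambda)$ with $\lambda>1$ close to 1. Then $f_1\in\lambda^{-k-m}\mathscr H$. Fix $R$ so that $f_1>f_1(0)/2$ on $|x|\le2R$, and let
$$f_2=f_1+\chi(x/R)(f_1^\rho-f_1).$$
By (14), for small $\rho$ this function is nonnegative and has integral $1+O(\rho^\eta)$. Its derivatives of order $k$ are bounded by $\lambda^{-k-m}+O(\rho^\eta)$. So $g_0=f_2/\int f_2$ has the required properties.

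(b) Put $R=u^2$ and $\rho=u^{-b}$, with $b\ge3$ so large that $\rho^\eta R^{k+m+1}\le u^{-2}$. Let $F=\chi(x/R)\phi^\rho$. Then $F(0)=1$. By (14) and the decay of $\phi$,
$$F\in(1+Cu^{-2})\mathscr H,\qquad \|F-\phi\|_q\le Cu^{-2}\ \ (q=1,2,\infty),\qquad \|x\cdot\nabla F\|_2\le C .$$
Take a smooth $\zeta$ with integral 1, supported in $3\le|x|\le4$, and put $H=(\int F)R^{-m}\zeta(x/R)$. For large $u$, the function $H$ belongs to $\mathscr H$, its support is disjoint from that of $F$, and
$$\|H\|_\infty+\|H\|_2^2+\|x\cdot\nabla H\|_2^2\le CR^{-m}\le Cu^{-2}.$$
Hence $\psi=(F-H)/(1+Cu^{-2})$ has all the stated properties. ∎
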